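# A Weierstrass-Type Variational Principle for Uniformly Continuous Compact Multifunctions with Applications to Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variational principles of the Ekeland type recover one optimal solution that is lost through lack of compactness. We show that, for uniformly continuous data, a small perturbation recovers the full conclusion of the Weierstrass theorem. Let $F$ be a closed-valued, uniformly continuous mapping with relatively compact range in a Banach space. Let its domain $X$ be a complete, uniformly noncompact metric space, for instance any noncompact closed bounded convex set in a Banach space. We construct a mapping $g$ of arbitrarily small Lipschitz norm and a compact set $K$ such that $\operatorname{cl}F(X)\subset(F+g)(X)=(F+g)(K)$. This one perturbation makes the entire Pareto front attained for every ordering cone, with or without interior, and under every closed constraint on the values, including equalities. For finitely many criteria, a generic Lipschitz perturbation gives a compact range. If in addition the mapping is single-valued on a bounded convex body or the unit sphere of a Hilbert space, generic compact quadratic forms suffice. Examples show that none of the three main assumptions can be dropped.

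**Keywords:** variational principles, set-valued mappings, multiobjective optimization, equality constraints, existence of optimal solutions, well-posedness.

## 1 Introduction

This paper addresses the solvability of problems of the form

$$\text{minimize } z\quad\text{subject to}\quad z\in F(x)\cap\Lambda,\quad x\in X. \tag{1.1}$$

Here $F\colon X\rightrightarrows Z$ acts from a complete metric space to a real Banach space, and $\Lambda\subset Z$ is closed. The order is given by a closed, convex, and pointed cone $\Theta$, with $z_1\le z_2$ meaning $z_2-z_1\in\Theta$. Equality, inequality, and operator constraints enter (1.1) as additional components of $F$.

If $X$ is compact and $F$ is continuous with compact values, then $F(X)$ is compact. This settles the existence question for all $\Theta$ and $\Lambda$ at once. Without compactness one turns to the *variational principles* of Ekeland [7], Stegall [14], Borwein and Preiss [5], and Deville, Godefroy, and Zizler [6]. Bao and Mordukhovich [1] obtained set-valued principles that need no interior of $\Theta$; see also [2, 8]. Such principles perturb the problem so as to create *one* minimizer for *one* order.

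A multiobjective problem, however, is solved by a whole Pareto front, and the order and the constraint levels are often chosen afterwards. The existence theorems in [1, 2, 11] assume compactness in some form, such as coercivity or a Palais-Smale condition. In particular, the *coercivity condition* of [1, Theorem 4.1] asks for a compact set whose values dominate all the others. Can a small perturbation create such a set, for all orders simultaneously?

Our main result, Theorem 3.1, gives a positive answer when $F$ is closed-valued and uniformly continuous, its range is relatively compact, and $X$ is uniformly noncompact (Definition 2.1). It provides an arbitrarily small Lipschitz mapping $g\colon X\to Z$ and a compact set $K\subset X$ with

$$\operatorname{cl}F(X)\subset(F+g)(X)=(F+g)(K). \tag{1.2}$$

The equality is the conclusion of the Weierstrass theorem. The inclusion says that no feasibility is lost: every value that $F$ approaches is attained by $F+g$. On subsets of Hilbert spaces, $g$ can be taken of class $C^\infty$. Theorems 3.2 and 3.3 give generic Lipschitz and quadratic versions of the equality in (1.2) for finitely many criteria.

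The closest earlier results known to us are the following. Ioffe, Lucchetti, and Revalski [9] prove generic well-posedness of problems with functional constraints. Topalova and Zlateva treat a convergent sequence of scalar problems [15] and a generic set of parameters [16]. These results do not make the range closed, and they do not give solvability for every right-hand side of an equality constraint.

Several tools are borrowed. Iterated ultrafilter limits are used in nonlinear Banach space theory, for example by Kalton [10]. Covering a set by sums of bumps on a tree of balls follows the idea of Bates [3]. The stability of such coverings resembles that of the blenders of Bonatti and Díaz [4]. Measures of noncompactness drive the perturbation method of [17].

Our construction does not penalize noncompact sequences. It uses their terms as mutually distant sites, where small modifications of the mapping supply the missing limit values.

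Section 2 develops this construction, and Section 3 proves the three principles. Section 4 derives existence results for (1.1), and Section 5 examines the assumptions. We write $B(x,r)$ for closed balls, $\mathbb B$ for the closed unit ball, and $|\cdot|$ for the Euclidean norm. We put $\operatorname{dist}(z,\emptyset)=\infty$ and

$$\|g\|_{\rm L}:=\max\big\{\sup_x\|g(x)\|,\ \operatorname{Lip}g\big\}.$$

## 2 Covering of limit values

A set is *$\delta$-separated* if its distinct points are at least $\delta$ apart. It is *$\delta$-small* if finitely many balls of radius $\delta$ cover it. A set that is not $\delta$-small contains an infinite $\delta$-separated subset.

**Definition 2.1 (uniform noncompactness).** *A complete metric space $(X,d)$ is* UNIFORMLY NONCOMPACT *if there is $\kappa\in(0,1]$ such that every ball of radius $r\in(0,1]$ contains an infinite $\kappa r$-separated set.*

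It suffices to check this for all $r$ below a fixed positive number. The following spaces qualify.

- Every infinite-dimensional Banach space, by the Riesz lemma.
- Every noncompact closed bounded convex subset of a Banach space. Take a separated sequence $\{u_k\}$ in the set and use the points $x+t(u_k-x)$.
- The set of controls $u\in L^p(0,1;\mathbb R^n)$, $1\le p<\infty$, with values in a closed, possibly nonconvex set that contains two points $a\ne b$. Let $v(t)$ be whichever of $a,b$ is farther from $u(t)$, and let $d\mu=|v-u|^p\,dt$. For $r\le|a-b|/2$, take a set of $\mu$-measure $r^p$ and independent halves $S_k$ of it. Switching from $u$ to $v$ on $S_k$ gives a $2^{-1/p}r$-separated sequence in $B(u,r)$.

We call $F\colon X\rightrightarrows Z$ *admissible* if its values are nonempty and closed, $F(X)$ is relatively compact, and

$$\omega_F(t):=\sup\big\{\operatorname{haus}(F(x),F(u))\ \big|\ d(x,u)\le t\big\}\to0\quad\text{as }t\downarrow0,$$

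where $\operatorname{haus}$ is the Hausdorff distance. Such a mapping has closed graph and takes compact sets to compact sets. It remains admissible after adding a Lipschitz mapping with relatively compact range.

Fix a nonempty compact, convex, symmetric set $W\subset Z$. When $\dim Z<\infty$, we take $W=\mathbb B$ unless stated otherwise.

**Definition 2.2 (Weierstrass property).** *An admissible mapping $G$ has the* WEIERSTRASS PROPERTY *if:*

(W1) *$G(X)=G(K)$ for some compact set $K\subset X$;*

(W2) *whenever $z_k\in G(x_k)$, $z_k\to z$, and $\{x_k\}$ has no convergent subsequence, we have $z+\eta W\subset G(X)$ for some $\eta>0$.*

In finite dimensions, (W2) says that compactness can be lost only over interior points of the range.

**Lemma 2.3 (criterion for the Weierstrass property).** *Let $X$ be complete and let $G$ be admissible. Let $A_n\subset X$ be $\delta_n$-small with $\delta_n\to0$, and let $C_n\subset X$ be compact.*

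(i) *If $R\subset G(X)$ and $R\cap G(X\setminus A_n)\subset G(C_n)$ for all $n$, then $R\subset G(K)$ for some compact $K$.*

(ii) *$G$ has the Weierstrass property if there are $\eta_n>0$ with*

$$G(X\setminus A_n)+\eta_nW\subset G(C_n)\quad\text{for all }n. \tag{2.1}$$

**Proof.** For (i), let $K$ be the closure of

$$\Big(\bigcap_nA_n\Big)\cup\bigcup_n\big(C_n\cap A_1\cap\dots\cap A_{n-1}\big).$$

This set lies in $C_1\cup\dots\cup C_n\cup A_n$ for each $n$. It is therefore totally bounded, and $K$ is compact.

Take $y\in R$. If $y\notin G(C_n)$, then all preimages of $y$ lie in $A_n$. If this happens for every $n$, any preimage belongs to $K$. Otherwise take the least $n$ with $y\in G(C_n)$; a preimage in $C_n$ then belongs to $K$.

In (ii), property (W1) follows from (i) with $R=G(X)$. A sequence as in (W2) is not totally bounded, so for some $n$ infinitely many of its terms lie outside $A_n$. Since $G(C_n)$ is closed, (2.1) gives $z+\eta_nW\subset G(C_n)$. △

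For $A\subset X$, define the *cluster set*

$$D_\delta(F,A):=\big\{\lim z_k\ \big|\ z_k\in F(x_k),\ x_k\in A,\ d(x_k,x_l)\ge\delta\text{ for }k\ne l\big\}.$$

If $F$ is admissible and $\eta>0$, then

$$\big\{x\in A\ \big|\ \operatorname{dist}(z,D_\delta(F,A))>\eta\text{ for some }z\in F(x)\big\}\quad\text{is }\delta\text{-small}. \tag{2.2}$$

Otherwise this set would contain a $\delta$-separated sequence, and a subsequence of the corresponding values $z$ would converge to a point of $D_\delta(F,A)$.

For the remainder of this section, $X$ is uniformly noncompact and $\theta:=\kappa/8$. We index trees by finite sequences $s$ of natural numbers. The length of $s$ is $|s|$, and its children are $si$, $i\in\mathbb N$.

**Lemma 2.4 (almost constant selections on trees).** *Let $F$ be admissible, $z_0\in F(x_0)$, $r\in(0,1]$, and $r_j:=\theta^jr$. Let $\tau_j>0$ be summable. Then there are $x_s\in X$ and $w_s\in Z$, with $x_\emptyset=x_0$ and $\|w_\emptyset-z_0\|\le\omega_F(2r)$, such that for $|s|=j$ and $i\ne i'$,*

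$$d(x_{si},x_s)\le r_j,\qquad d(x_{si},x_{si'})\ge8r_{j+1},\qquad\|w_{si}-w_s\|\le\tau_{j+1}. \tag{2.3}$$

*Along every infinite branch, $\lim w_s\in F(\lim x_s)$.*

**Proof.** Definition 2.1 gives points $x_s$ satisfying the first two inequalities. All descendants of $x_s$ lie within $\frac87r_{|s|}$ of it.

The nonempty closed subsets of $\operatorname{cl}F(X)$ form a compact space under $\operatorname{haus}$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and define in this space

$$V_s^0:=F(x_s),\qquad V_s^{n+1}:=\lim_{i\to\mathcal U}V_{si}^n.$$

Each $V_s^l$ lies in the closure of the family of values of $F$ at $x_s$ and its descendants. This gives the case $n=0$ of

$$\operatorname{haus}(V_s^{n+l},V_s^n)\le\omega_F(2r_{|s|+n}),$$

and the general case follows by induction on $n$. Thus $V_s^n$ converges, uniformly in $s$, to a set $V_s$ with

$$V_s=\lim_{i\to\mathcal U}V_{si},\qquad\operatorname{haus}(V_s,F(x_s))\le\omega_F(2r_{|s|}).$$

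In particular, every $s$ has infinitely many children with $\operatorname{haus}(V_{si},V_s)\le\tau_{|s|+1}$. Starting from the root, retain only these children and renumber them.

Choose $w_\emptyset\in V_\emptyset$ nearest to $z_0$, and $w_{si}\in V_{si}$ nearest to $w_s$. Along a branch, both $x_s$ and $w_s$ converge. If $x$ is the first limit, then $\operatorname{dist}(w_s,F(x))\le2\omega_F(2r_{|s|})\to0$, which proves the last assertion. △

We treat three classes of *perturbations* together. In each class the range is required to be relatively compact, and $\nu\ge1$ is an integer.

- **(L)** Lipschitz mappings $g\colon X\to Z$, with $\|g\|_{(\nu)}:=\|g\|_{\rm L}$.
- **(F)** Lipschitz $C^1$ mappings $g\colon E\to Z$, with $\|g\|_{(\nu)}:=\|g\|_{\rm L}$. Here $X$ is a subset of a Banach space $E$ whose norm is Fréchet differentiable off the origin.
- **(H)** $C^\infty$ mappings $g\colon E\to Z$ with each derivative bounded, and $\|g\|_{(\nu)}:=\max_{0\le n\le\nu}\sup\|g^{(n)}\|$. Here $X$ is a subset of a Hilbert space $E$.

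The next lemma is the main tool. It is essential that $\tau$ does not depend on the set $Y$ to be covered.

**Lemma 2.5 (covering lemma).** *Fix $\delta,\varepsilon\in(0,1]$, $\nu\ge1$, and a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$. There is $\tau>0$ with the following property. Let $F$ be admissible with $\omega_F\le\omega$, let $A\subset X$, and let $T\subset X$ be $(\delta/4)$-small. Let $Y\subset Z$ be compact with*

$$\operatorname{dist}(y,D_\delta(F,A))\le\tau\quad\text{for all }y\in Y.$$

*Then there are a perturbation $g$ with $\|g\|_{(\nu)}\le\varepsilon$ and a compact set $C\subset X$ such that:*

(a) *$g$ vanishes on $T$, and outside finitely many balls of radius $\delta/10$ centered in $A$;*

(b) *$Y\subset(F+g)(C)$.*

*In class* (L) *with $\dim Z<\infty$, we can also ensure that $Y\subset(F+g+u)(C)$ whenever $\|u\|_{\rm L}$ is sufficiently small.*

**Proof.** Put $\rho:=\delta/40$. The numbers $r\in(0,\rho]$ and $\alpha\in(0,1]$ will be fixed in Step 2. Let $r_j:=\theta^jr$. For $j\ge1$, put $\tau_j:=\alpha r_j$ in class (L) and $\tau_j:=\alpha r_j^{\,j}$ in the other two classes. Finally, set $\tau:=\tau_1/6$.

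Fix a $C^\infty$ function $\psi\colon\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,2]$, $\psi=0$ on $[3,\infty)$, and $|\psi'|\le2$.

*Step 1: a local perturbation.* Let $z_0\in F(x_0)$, and let $E_j\subset\tau_j\mathbb B$ be nonempty finite sets. In the tree of Lemma 2.4, keep as many children of each node of length $j-1$ as $E_j$ has elements, and label them by these elements. The nodes of length $j$ are now the tuples $s=(e_1,\dots,e_j)$ with $e_i\in E_i$.

Their points $x_s$ are $8r_j$-separated. For siblings this is (2.3). Nodes that first differ at a level $i<j$ are at least $8r_i-4r_i\ge8r_j$ apart.

Writing $s^-$ for the parent of $s$, define

$$h_0:=(z_0-w_\emptyset)\,\psi\Big(\frac{d(\cdot,x_0)}{\rho}\Big),\qquad h_j:=\sum_{|s|=j}(e_j-w_s+w_{s^-})\,\psi\Big(\frac{d(\cdot,x_s)}{r_j}\Big),$$

and $h:=\sum_{j\ge0}h_j$. For $j\ge1$, the terms of $h_j$ have disjoint supports, and $\|h_j(x)\|\le2\tau_j$. So $h$ is a uniform limit of bounded mappings with finite-dimensional ranges, and its range is relatively compact. It vanishes outside $B(x_0,3\rho)$.

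For $e\in\prod_jE_j$, let $\gamma(e)\in B(x_0,2r)$ be the limit of $x_s$ along the branch $e$. Then

$$d(\gamma(e),\gamma(e'))\le4r_j\quad\text{if }e,e'\text{ agree in the first }j\text{ places}. \tag{2.4}$$

Hence the range $C_0$ of $\gamma$ is compact. At $\gamma(e)$, the bumps belonging to the branch $e$ equal one and all the others vanish. The series telescopes to $h(\gamma(e))=z_0+\sum_je_j-\lim w_s$. By Lemma 2.4,

$$z_0+\sum_{j\ge1}e_j\in(F+h)(\gamma(e)). \tag{2.5}$$

*Step 2: norm estimates.* In class (L) we have $\|h_0\|_{\rm L}\le2\omega(2r)/\rho$ and $\operatorname{Lip}h_j\le8\alpha$ for $j\ge1$. Take $x,x'$ at distance $t>0$. The levels $j\ge1$ with $r_j\le t$ contribute at most $\sum_{r_j\le t}4\alpha r_j\le5\alpha t$ to $\|h(x)-h(x')\|$.

Among the levels $j\ge1$ with $r_j>t$, consider the largest one, if any, at which some bump is nonzero at $x$ or $x'$. Both points lie within $4r_j$ of the center of this bump. For $1\le i<j$, they therefore lie within $\frac87r_i+4r_j\le2r_i$ of its ancestor of length $i$. This gives $h_i(x)=h_i(x')$. So at most one of these levels contributes, and

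$$\|h\|_{\rm L}\le2\omega(2r)/\rho+13\alpha.$$

In class (H), there are constants $c_n$ with

$$\|h_0\|_{(n)}\le c_n\omega(2r)\rho^{-n},\qquad\|h_j\|_{(n)}\le c_n\alpha r_j^{\,j-n}.$$

The last bounds are summable in $j$ for every $n$, so $h$ belongs to the class. The same argument with $n=1$ applies in class (F), since a Fréchet differentiable norm is $C^1$ off the origin.

In each class, choose first $r$ and then $\alpha$ so that these bounds give $\|h\|_{(\nu)}\le\varepsilon/2$. The choice depends only on $\omega,\delta,\varepsilon,\nu,\kappa$.

*Step 3: local covering.* Let $Q_1\subset\tau_1\mathbb B$ be nonempty and compact. Inductively, let $E_j\subset Q_j$ be a finite $\tau_{j+1}$-net of $Q_j$, and put $Q_{j+1}:=(Q_j-E_j)\cap\tau_{j+1}\mathbb B$. Every point of $Q_1$ is then a sum $\sum_je_j$ with $e_j\in E_j$. By (2.5),

$$z_0+Q_1\subset(F+h)(C_0). \tag{2.6}$$

In class (L) with $\dim Z<\infty$, take instead for $E_j$ a finite $(\tau_{j+1}/2)$-net in $\tau_j\mathbb B$. We claim that

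$$z_0+\tfrac{\tau_1}{2}\mathbb B\subset(F+h+u)(C_0)\quad\text{if}\quad\|u\|_{\rm L}\le\min\{\tau_1/2,\ \alpha\theta^2/8\}. \tag{2.7}$$

Given $\|y\|\le\tau_1/2$, select $e_1,e_2,\dots$ as follows. Having chosen $e_1,\dots,e_j$, let $p_j$ be the value of $\gamma$ at any extension of this tuple, and put

$$y_j:=y-e_1-\dots-e_j-u(p_j).$$

We have $\|y_0\|\le\tau_1$. If $\|y_j\|\le\tau_{j+1}$, choose $e_{j+1}\in E_{j+1}$ within $\tau_{j+2}/2$ of $y_j$. By (2.4),

$$\|y_{j+1}\|\le\tau_{j+2}/2+4r_j\,\alpha\theta^2/8=\tau_{j+2}.$$

In the limit, $y=\sum_je_j+u(\gamma(e))$. Together with (2.5), this proves (2.7).

*Step 4: choice of sites.* If $Y=\emptyset$, take $g=0$ and $C=\emptyset$. Otherwise let $y^1,\dots,y^N\in Y$ be a $\tau$-net of $Y$. For each $l$ there is an infinite $\delta$-separated sequence in $A$ at whose terms $F$ has a value within $2\tau$ of $y^l$.

Choose successively a term $x^l$ of this sequence at distance greater than $7\rho$ from $T\cup\{x^1,\dots,x^{l-1}\}$. This is possible because the excluded set is covered by finitely many balls of radius $\delta/4+7\rho<\delta/2$, each containing at most one term. Pick $z^l\in F(x^l)$ within $2\tau$ of $y^l$. The balls $z^l+\frac{\tau_1}2\mathbb B$ cover $Y$.

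Apply Steps 1–3 at each $(x^l,z^l)$, using $Q_1=(Y-z^l)\cap\tau_1\mathbb B$ in (2.6), or using (2.7) for the last assertion of the lemma. Let $g$ be the sum of the local perturbations, and let $C$ be the union of the corresponding compact sets. The balls $B(x^l,3\rho)$ are mutually separated and miss $T$. Hence $\|g\|_{(\nu)}\le\varepsilon$, and all the assertions follow. △

## 3 Variational principles of the Weierstrass type

**Theorem 3.1 (Weierstrass variational principle for set-valued mappings).** *Let $X$ be uniformly noncompact, let $Z$ be a Banach space, and let $F\colon X\rightrightarrows Z$ be admissible. For every $\varepsilon>0$ there are $g\colon X\to Z$ with $\|g\|_{\rm L}\le\varepsilon$ and a compact set $K\subset X$ such that $F+g$ has the Weierstrass property and*

$$\operatorname{cl}F(X)\subset(F+g)(X)=(F+g)(K).$$

*In the settings* (F) *and* (H)*, $g$ can be taken in the corresponding class, with $\|g\|_{(\nu)}\le\varepsilon$ for any prescribed $\nu$.*

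**Proof.** Assume $\varepsilon\le1$. Each of the two parts below adds a series $\sum_{n\ge1}g_n$ of perturbations with

$$\|g_n\|_{(\nu+n)}\le\varepsilon_n:=2^{-n-1}\varepsilon.$$

The total perturbation thus lies in the required class and has norm at most $\varepsilon$. Within each part, $G_0$ is the initial mapping, $G_n:=G_{n-1}+g_n$, and $G:=G_0+\sum_ng_n$. All these mappings are admissible, with moduli at most $\omega(t):=\omega_F(t)+t$.

Put $\delta_n:=4^{-n}$. Let $t_n$ be the number $\tau$ given by Lemma 2.5 for $\delta_n,\varepsilon_n,\nu+n,\omega$. These numbers are fixed before the construction starts.

*Part I: attaining the set $R:=\operatorname{cl}F(X)$ on a compact set.* Start with $G_0:=F$. Given $G_{n-1}$ and compact sets $C_1,\dots,C_{n-1}$, define

$$D_n:=D_{\delta_n}(G_{n-1},X),\qquad Y_n:=\{y\in R\mid\operatorname{dist}(y,D_n)\le t_n\},$$

$$T_n:=\big\{x\ \big|\ \operatorname{dist}\big(z,D_{\delta_{n+1}}(G_{n-1},X)\big)>t_{n+1}\text{ for some }z\in G_{n-1}(x)\big\}.$$

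By (2.2), the set $T_n\cup C_1\cup\dots\cup C_{n-1}$ is $(\delta_n/4)$-small. Lemma 2.5 gives $g_n$ vanishing on this set and a compact set $C_n$ with $Y_n\subset G_n(C_n)$. All later perturbations vanish on $C_n$, so $Y_n\subset G(C_n)$.

The mapping $g_n$ is supported in finitely many balls of diameter at most $\delta_n/5<\delta_{n+1}$. It therefore vanishes eventually along every $\delta_{n+1}$-separated sequence. This fact and the uniform convergence of the series give

$$D_{\delta_{n+1}}(G_{n-1},X)=D_{n+1},\qquad D_{\delta_n}(G,X)=D_n. \tag{3.1}$$

We claim that $R\subset G(X)$. Only points $y\in R\setminus\bigcup_nY_n$ need attention. Take $z_k\in F(x_k)$ with $z_k\to y$. We show by induction on $n$ that $x_k\in T_n$ for all large $k$.

Suppose this holds for all smaller indices. Then $g_1,\dots,g_{n-1}$ vanish at $x_k$ for large $k$, so $z_k\in G_{n-1}(x_k)$. Since $y\notin Y_{n+1}$, we also have $\operatorname{dist}(z_k,D_{n+1})>t_{n+1}$ for large $k$. By (3.1), $x_k\in T_n$.

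It follows that $\{x_k\}$ is totally bounded. At any of its cluster points $x$, every $g_n$ vanishes by continuity. Thus $y\in F(x)=G(x)$, and the claim is proved.

By (2.2) and (3.1), the set

$$A_n:=\{x\mid\operatorname{dist}(z,D_n)>t_n\text{ for some }z\in G(x)\}$$

is $\delta_n$-small. Moreover, $R\cap G(X\setminus A_n)\subset Y_n\subset G(C_n)$. Lemma 2.3(i) gives a compact set $K_0$ with $R\subset G(K_0)$.

*Part II: attaining the new limit values.* The perturbation in Part I may itself have created unattained limit values. Restart the notation, taking for $G_0$ the mapping just constructed, with $A_0:=X$ and $C_0:=K_0$.

At stage $n$, put $D_n:=D_{\delta_n}(G_{n-1},A_{n-1})$, and choose $\eta_n>0$ with $\eta_nW\subset\frac{t_n}2\mathbb B$. Apply Lemma 2.5 to $G_{n-1}$ with $A=A_{n-1}$, $T=C_0\cup\dots\cup C_{n-1}$, and

$$Y=\big\{z\in\operatorname{cl}G_{n-1}(X)\ \big|\ \operatorname{dist}(z,D_n)\le t_n/2\big\}+\eta_nW.$$

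This yields $g_n$ and $C_n$. Let $A_n$ be the union of the balls in Lemma 2.5(a) and the set

$$\big\{x\in A_{n-1}\ \big|\ \operatorname{dist}(z,D_n)>t_n/2\text{ for some }z\in G_{n-1}(x)\big\}.$$

Then $A_n$ is $\delta_n$-small by (2.2), it lies within $\delta_n/10$ of $A_{n-1}$, and $g_n=0$ on $X\setminus A_n$. Since later perturbations vanish on $C_n$,

$$G_{n-1}(A_{n-1}\setminus A_n)+\eta_nW\subset G_n(C_n)=G(C_n). \tag{3.2}$$

The set $\widetilde A_n:=\bigcup_{j\ge n}A_j$ lies within $\sum_{j>n}\delta_j/10$ of $A_n$, so it is $2\delta_n$-small. Take $x\notin\widetilde A_n$, and let $i<n$ be the largest index with $x\in A_i$. Then $g_j(x)=0$ for all $j>i$, so $G(x)=G_i(x)$. By (3.2), $G(x)+\eta_{i+1}W\subset G(C_{i+1})$. Hence

$$G(X\setminus\widetilde A_n)+\big(\min_{1\le i\le n}\eta_i\big)W\subset G(C_1\cup\dots\cup C_n).$$

Lemma 2.3(ii) gives the Weierstrass property. All perturbations in Part II vanish on $K_0$, so the inclusion $R\subset G(K_0)$ is preserved. △

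For finitely many criteria, the Weierstrass property is typical. The next two theorems do not assert the inclusion in (1.2).

**Theorem 3.2 (generic Weierstrass principle).** *Let $X$ be uniformly noncompact, and let $F\colon X\rightrightarrows\mathbb R^m$ be admissible. Then $F+g$ has the Weierstrass property for all $g$ in a dense $G_\delta$ subset of the Banach space of bounded Lipschitz mappings $X\to\mathbb R^m$ with the norm $\|\cdot\|_{\rm L}$.*

**Proof.** Say that $G$ satisfies $(P_\delta)$ if

$$G(X\setminus A)+\eta\mathbb B\subset G(C)$$

for some $\delta$-small $A$, compact $C$, and $\eta>0$. By Lemma 2.3(ii) and the Baire theorem, it suffices to show for each $\delta\in(0,1]$ that the set of $g$ for which $F+g$ satisfies $(P_\delta)$ has dense interior. Any given perturbation can be absorbed into $F$, so we may work near zero.

Given $\varepsilon\in(0,1]$, put $D:=D_\delta(F,X)$. Apply the last assertion of Lemma 2.5 with $A=X$, $T=\emptyset$, and $Y=\{z\mid\operatorname{dist}(z,D)\le\tau\}$. By (2.2) and Lemma 2.5(a), there is a $\delta$-small set outside which $g=0$ and all values of $F$ lie within $\tau/3$ of $D$. Hence $F+g+u$ satisfies $(P_\delta)$ with $\eta=\tau/3$ for all sufficiently small $u$. △

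The perturbations used so far are built from bumps. In a real Hilbert space $H$, polynomials of degree two are enough. Let $\mathcal Q$ be the Banach space of mappings

$$q(x)=\big(\langle T_1x,x\rangle,\dots,\langle T_mx,x\rangle\big),\qquad T_i\text{ compact and self-adjoint},$$

with the norm $\sup_{x\in\mathbb B}|q(x)|$.

We use Milman's theorem on almost constant functions [12, Chapter 2]. *Given a modulus of continuity, $k\in\mathbb N$, and $\sigma>0$, there is $n$ with the following property: every real function with this modulus on the unit sphere of a Euclidean space of dimension at least $n$ oscillates by at most $\sigma$ on the unit sphere of some $k$-dimensional subspace.* Applying it to the coordinates in turn gives the same statement for $\mathbb R^m$-valued functions.

**Theorem 3.3 (quadratic Weierstrass principle).** *Let $H$ be an infinite-dimensional Hilbert space. Let $\Omega\subset H$ be the unit sphere or a closed bounded convex set with nonempty interior, and let $f\colon\Omega\to\mathbb R^m$ be uniformly continuous. Then $f+q$ has the Weierstrass property on $\Omega$ for all $q$ in a dense $G_\delta$ subset of $\mathcal Q$.*

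**Proof.** Uniform continuity on such a set makes $f$ bounded. After a dilation, $\Omega\subset\mathbb B$. We use the following property of $\Omega$. For each $\rho\in(0,1]$ there is $r>0$ such that every $x\in\Omega$ admits a point $y$ and a closed subspace $H_x$ of finite codimension with

$$y+\{w\in H_x\mid\|w\|=r\}\subset\Omega\cap B(x,\rho). \tag{3.3}$$

If $\Omega$ is convex and contains $B(a,c)$, take $y=x+\frac\rho2(a-x)$, $r=c\rho/2$, and $H_x=H$. For the sphere, take $r=\rho/2$, $y=\sqrt{1-r^2}\,x$, and $H_x=x^\perp$. In both cases $\|y\|\le1$ and $\|y-x\|\le\rho$.

Fix $\delta\in(0,1]$, and write $P_M$ for the orthogonal projection onto a subspace $M$.

**Claim.** *Let $f\colon\Omega\to\mathbb R^m$ be uniformly continuous, let $M\subset H$ be finite-dimensional, and let $\lambda>0$. Put $\beta:=\lambda\delta^2/75$. Then there are a finite-dimensional $M'\perp M$, a mapping $q\in\mathcal Q$ with $|q(x)|\le\lambda\|P_{M'}x\|^2$, a compact $C\subset\Omega$, and $\sigma>0$ such that*

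$$Y:=\{z\mid\operatorname{dist}(z,D_\delta(f,\Omega))\le\beta\}\subset(f+q+u)(C)$$

*for every continuous $u\colon\Omega\to\sigma\mathbb B$.*

To prove the claim, assume $Y\ne\emptyset$. Choose $\rho\le\delta/4$ with $\omega_f(\rho)\le\beta$, take $r$ from (3.3), and put

$$\sigma:=\lambda r^2/4,\qquad\zeta:=\min\{\delta/20,\ \sigma/(2\lambda)\}.$$

Let $z_1,\dots,z_N\in Y$ be a $\sigma$-net of $Y$. For each $l$, take a $\delta$-separated sequence in $\Omega$ on which $|f-z_l|\le2\beta$. The corresponding centers $y$ from (3.3) are $(\delta/2)$-separated. Passing to a subsequence, we may assume that they converge weakly to some $\bar y_l$ and stay at least $\delta/4$ away from it.

Choose successively one center $y_l$ from the $l$th sequence, associated with a point $x_l$, so that $\|P_{L_l}(y_l-\bar y_l)\|\le\zeta$, where

$$L_l:=\operatorname{span}\big(M,\bar y_1,\dots,\bar y_N,y_1,\dots,y_{l-1}\big).$$

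Put $d_l:=y_l-P_{L_l}y_l$. These vectors are orthogonal to each other, to $M$, and to all $\bar y_k$. With $V_0:=\operatorname{span}(d_1,\dots,d_N)$, we have

$$\delta/5\le\|d_l\|\le1,\qquad\|P_{V_0}y_l-d_l\|\le\zeta. \tag{3.4}$$

By Milman's theorem, choose successively $(m+1)$-dimensional subspaces $V_l\subset H_{x_l}$, orthogonal to $M$, to all $y_k$, and to $V_0,\dots,V_{l-1}$, such that

$$|f(y_l+w)-v_l|\le\sigma\quad\text{for all }w\in V_l\text{ with }\|w\|=r.$$

Here $v_l$ is one of the values $f(y_l+w)$, so $|z_l-v_l|\le3\beta$ by (3.3).

In orthonormal coordinates $w=(t,s)\in\mathbb R\times\mathbb R^m$ on $V_l$, put $\pi_l(w):=2ts$. Then $|\pi_l(w)|\le\|w\|^2$. The restriction of $\pi_l$ to the sphere of radius $r$ has a continuous right inverse $w_l$ on $r^2\mathbb B$, given at a point $p$ by

$$t=\Big(\tfrac12\big(r^2+\sqrt{r^4-|p|^2}\,\big)\Big)^{1/2},\qquad s=\frac{p}{2t}.$$

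Define $M':=V_0\oplus\dots\oplus V_N$ and

$$q(x):=\sum_{l=1}^N\frac{\langle x,d_l\rangle^2}{\|d_l\|^4}(z_l-v_l)+\lambda\sum_{l=1}^N\pi_l(P_{V_l}x).$$

Since $|z_l-v_l|/\|d_l\|^2\le\lambda$, we get $|q(x)|\le\lambda\|P_{M'}x\|^2$.

Consider $x=y_l+w_l(p)$. The first sum depends only on $P_{V_0}x=P_{V_0}y_l$. By (3.4) and the Cauchy-Schwarz inequality, it differs from its value $z_l-v_l$ at $d_l$ by at most $2\lambda\zeta\le\sigma$. The second term equals $\lambda p$. Thus

$$(f+q+u)(y_l+w_l(p))=z_l+\lambda p+e_l(p),$$

where $e_l$ is continuous and $|e_l|\le3\sigma$. If $|z-z_l|\le\sigma$, the mapping $p\mapsto(z-z_l-e_l(p))/\lambda$ sends $r^2\mathbb B$ into itself. Brouwer's theorem gives a fixed point, at which the value $z$ is attained. The claim follows with $C:=\bigcup_l\big(y_l+w_l(r^2\mathbb B)\big)$.

A quadratic form is not localized, so it also moves the values that we wish to cover. We overcome this by applying the claim on many orthogonal subspaces.

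Fix $\varepsilon>0$ and an integer $J\ge300/\delta^2$. Put $f_0:=f$ and $\lambda_1:=\varepsilon/2$. For $i=1,\dots,J$, apply the claim to $f_{i-1}$, $\lambda_i$, and $M_1\oplus\dots\oplus M_{i-1}$. Denote the resulting objects by $\beta_i,M_i,q_i,C_i,\sigma_i$, and set

$$f_i:=f_{i-1}+q_i,\qquad\lambda_{i+1}:=\tfrac12\min\{\lambda_i,\ \sigma_i,\ \beta_i/4\}.$$

The sum $q_1+\dots+q_J$ has norm at most $\varepsilon$. Take any $u\in\mathcal Q$ of norm at most $\lambda_{J+1}$, and put $G:=f_J+u$. Then $|G-f_i|\le\min\{\sigma_i,\beta_i/4\}$ on $\Omega$ for $i=1,\dots,J$. By the claim, $G(C_i)$ contains the $\beta_i$-neighborhood of $D_i:=D_\delta(f_{i-1},\Omega)$.

By (2.2), there is a $\delta$-small set $A$ outside which $\operatorname{dist}(f_{i-1}(x),D_i)\le\beta_i/4$ for all $i$. Take $x\in\Omega\setminus A$. By orthogonality, some $i$ satisfies $\|P_{M_i}x\|^2\le1/J$, and hence $|q_i(x)|\le\beta_i/4$. It follows that $\operatorname{dist}(G(x),D_i)\le3\beta_i/4$, so

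$$G(x)+\tfrac{\beta_i}4\mathbb B\subset G(C_i).$$

Thus $G$ satisfies $(P_\delta)$ for every such $u$. We conclude as in Theorem 3.2. △

**Remark 3.4 (comparison with Ekeland-type principles).** Theorem 3.2 of [1] allows discontinuous mappings on arbitrary complete spaces, so it is not contained in Theorem 3.1. Its perturbation is a scalar multiple of a fixed vector $\xi$. Such perturbations cannot give compact ranges in general when $\dim Z\ge2$, since they leave the image of the range in $Z/\mathbb R\xi$ unchanged.

## 4 Existence of optimal solutions for all orders and constraints

In the following results, the perturbation is chosen before the order and the constraints.

**Theorem 4.1 (attainment of all Pareto fronts).** *Under the assumptions of Theorem 3.1, let $G=F+g$ and $K$ be given by that theorem. Take any closed, convex, pointed cone $\Theta$ and any closed set $\Lambda$ that meets $\operatorname{cl}F(X)$. Consider problem* (1.1) *with $G$ in place of $F$. Then:*

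(i) *the problem is feasible, and its upper image $(G(X)\cap\Lambda)+\Theta$ is closed;*

(ii) *for each $z\in G(X)\cap\Lambda$, and in particular for each $z\in(\operatorname{cl}F(X))\cap\Lambda$, there is a Pareto minimizer $(\bar x,\bar z)$ with $\bar x\in K$ and $\bar z\le z$;*

(iii) *if some nonzero $\xi\in\Theta\cap W$ satisfies $\Lambda-\mathbb R_+\xi\subset\Lambda$, and if $z_k\in G(x_k)$ converges to a minimal value $\bar z$, then a subsequence of $(x_k,z_k)$ converges to a minimizer.*

**Proof.** The set $S:=G(X)\cap\Lambda=G(K)\cap\Lambda$ is nonempty and compact, which gives (i).

For $z'\in S$, the section $S\cap(z'-\Theta)$ is nonempty and compact. Hence every chain in $S\cap(z-\Theta)$ has a lower bound there. Zorn's lemma gives a minimal element $\bar z$, which is attained on $K$. This proves (ii).

In (iii), minimality gives $\bar z-\eta\xi\notin G(X)$ for all $\eta>0$. By (W2), $\{x_k\}$ has a convergent subsequence. Its limit $\bar x$ satisfies $\bar z\in G(\bar x)$, because the graph of $G$ is closed. △

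Since $G(X)=G(K)$, the coercivity condition (4.3) of [1] holds for $G$ with one compact set for all cones. The proof of (ii) also applies to any reflexive and transitive preference with closed lower sections.

The principle has consequences for scalar problems as well.

**Corollary 4.2 (solvability for every right-hand side).** *Let $X$ be uniformly noncompact and let $Y$ be a Banach space. Let $\varphi\colon X\to\mathbb R$ and $h\colon X\to Y$ be uniformly continuous with relatively compact ranges. For every $\varepsilon>0$ there are $g_0,g_1$ with $\|g_0\|_{\rm L},\|g_1\|_{\rm L}\le\varepsilon$ and a compact set $K\subset X$ with the following property. Whenever $\Lambda\subset Y$ is closed and $\operatorname{dist}(h(x_k),\Lambda)\to0$ for some sequence $\{x_k\}$, the problem*

$$\text{minimize }\varphi(x)+g_0(x)\quad\text{subject to}\quad h(x)+g_1(x)\in\Lambda \tag{4.1}$$

*has a solution in $K$, and its optimal value $v$ satisfies $v\le\liminf\varphi(x_k)$. Every sequence along which the cost in* (4.1) *tends to $v$ and the distance from $h+g_1$ to $\Lambda$ tends to zero has a subsequence converging to a solution.*

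**Proof.** Apply Theorem 3.1 to $F=(\varphi,h)$ with $W=[-1,1]\times\{0\}$. A subsequence of $F(x_k)$ converges to a point $(\liminf\varphi(x_k),y)$ with $y\in\Lambda$. This point belongs to the compact set $G(X)=G(K)$, which gives the existence of a solution and the bound on $v$.

For a sequence as in the last assertion, a subsequence of the values of $G$ converges to some $(v,y')$ with $y'\in\Lambda$. No point $(v-\eta,y')$ with $\eta>0$ belongs to $G(X)$. So (W2) yields a convergent subsequence, and its limit solves (4.1). △

The choice $\Lambda=\{c\}$ covers equality constraints for every $c\in\operatorname{cl}h(X)$. No convexity, weak continuity, or constraint qualification is required.

## 5 Necessity of the assumptions

The first two examples show that, without any one of the three assumptions of Theorem 3.1, even closedness of the range may be out of reach. Below, $\{e_n\}$ is the standard basis of $\ell^2$.

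**Example 5.1 (continuity does not suffice).** Let $X$ be the unit ball of $\ell^2$, and put $u_n:=e_n/2$. Choose polygonal paths $\Gamma_n\colon[0,1]\to3\mathbb B\subset\mathbb R^2$ that start at the origin and are $(1/n)$-dense in $3\mathbb B$. Choose $\rho_n\in(0,1/4)$ so that the $\rho_n$-neighborhood of $\Gamma_n$ has area at most $2^{-n}$. Define

$$f(x):=\Gamma_n\big(1-\|x-u_n\|/\rho_n\big)\quad\text{on }B(u_n,\rho_n),$$

and $f:=0$ elsewhere. This mapping is bounded and continuous.

If $\|g\|_{\rm L}\le1$, the range of $f+g$ lies in

$$\mathbb B\cup\bigcup_n\big(\Gamma_n([0,1])+g(u_n)+\rho_n\mathbb B\big),$$

which has area at most $\pi+1$. On the other hand, each point of $2\mathbb B$ is within $1/n+\rho_n\to0$ of the range. So the closure of the range has area at least $4\pi$, and the range is not closed.

**Example 5.2 (the assumptions on the domain and the range).** Let $Z\ne\{0\}$ be a Banach space, and let $S$ be the unit ball of a closed subspace $Z_0$ of codimension one. Let $P_n$ be a maximal $(1/n)$-separated subset of $\mathbb B$. Put

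$$X_n:=P_n+\tfrac1{4n}S,\qquad X:=\bigcup_n\{n\}\times X_n\subset\mathbb R\times Z,\qquad f(n,z):=z.$$

The space $X$ is complete, and $f$ is bounded and Lipschitz. We show that $(f+g)(X)$ is not closed when $\|g\|_{\rm L}\le1/8$. Write $h_n(z):=z+g(n,z)$.

Given $\|y\|\le1/2$, choose $p_0\in P_n$ and then $p_{k+1}\in P_n$ within $1/n$ of $y-g(n,p_k)$. We have

$$\|p_{k+1}-p_k\|\le2/n+\|p_k-p_{k-1}\|/8.$$

Hence $\|h_n(p_k)-y\|\le4/n$ for large $k$. So the closure of the range contains $\frac12\mathbb B$.

Each $h_n(X_n)$ is closed, since $h_n$ is bi-Lipschitz. Take a unit vector $v$ with $\operatorname{dist}(v,Z_0)\ge1/2$, and suppose that $h_n(z')=h_n(z)+tv$ for a small $t>0$. Then $\|z'-z\|\le8t/7<1/(2n)$, so $z'-z\in Z_0$. This gives the contradiction

$$t/2\le\|tv-(z'-z)\|=\|g(n,z')-g(n,z)\|\le t/7.$$

Thus each $h_n(X_n)$ is nowhere dense. By the Baire theorem, the range does not contain $\frac12\mathbb B$.

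For $Z=\mathbb R$, the mapping $f$ is admissible. So uniform noncompactness cannot be dropped.

For infinite-dimensional $Z$, the space $X$ is uniformly noncompact with $\kappa=1/80$. To see this, take $z\in p+\frac1{4n}S$ with $p\in P_n$, and $r\le1$. If $r\le20/n$, this piece contains a translate of $\frac r{80}S$ through $z$, and the Riesz lemma applies. If $r>20/n$, take an infinite $(r/4)$-separated subset of $(1-\frac r4)p+\frac r4\mathbb B$, and replace each of its points by a point of $P_n$ within $1/n$. So relative compactness of the range cannot be weakened to boundedness in any infinite-dimensional $Z$.

The last example shows that the degree two in Theorem 3.3 cannot be lowered in general.

**Example 5.3 (linear perturbations).** Let $\{c_n\}$ be dense in the unit disc $\Delta\subset\mathbb R^2$. On the unit ball of $\ell^2$, define the Lipschitz mapping

$$f(x):=\sum_n\max\{0,\ 1-2\|x-e_n\|\}\,(c_n,1)\in\mathbb R^3.$$

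Let $L\colon\ell^2\to\mathbb R^3$ be linear with $\|L\|\le1/7$. Since $Le_n\to0$, the closure of the range of $f+L$ contains $\Delta\times\{1\}$.

Suppose that $(f+L)(x)$ has third coordinate one. Then $t:=\|x-e_n\|<1/2$ for some $n$, and $2t\le|Lx|\le|Le_n|+t/7$. Hence the first two coordinates are within $2t+|Lx|\le4|Le_n|$ of $c_n$. The attained part of $\Delta\times\{1\}$ is therefore covered by discs of total area at most

$$16\pi\sum_n|Le_n|^2\le48\pi\|L\|^2<\pi.$$

So the range is not closed.
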